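\documentclass[reqno,10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\mes}{\operatorname{mes}}

\begin{document}

\title[On the sharp lower bound in confidence estimation]
{On the sharp lower bound in confidence estimation of a signal parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\section{Introduction}

The H\'ajek--Le Cam theorem \cite{ha,ib} bounds from below the local minimax
probability that the error of an estimator leaves a symmetric convex set whose
size is comparable with the noise level. For larger sets this probability tends
to zero, and a useful bound must have a small relative error. Ermakov obtained
such sharp bounds in the zone of moderate deviations. He treated independent
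observations in \cite{er03} (scalar parameter) and \cite{er12} (vector
parameter), and a signal in Gaussian white noise in \cite{er13}. The main result
of \cite{er13}, Theorem 2.5, is the sharp bound for a vector parameter; the other
theorems there are one-dimensional and rest on the Neyman--Pearson lemma. The
later papers \cite{er25,er26} concern logarithmic asymptotics, and we know of no
other proof of the multidimensional bound.

The purpose of this paper is to give a short and elementary proof of that
theorem. The proof also removes the smoothness and curvature conditions on the
confidence set and yields an explicit remainder.

The obstacle is that the risk is exponentially small, so that the remainder in
the linear approximation of the log-likelihood ratio cannot simply be discarded.
In \cite{er13}, following \cite{er12}, the prior is placed on a lattice, the range
of the score is cut into small cubes, and for each cube the lattice is cut into
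unions of thin parallelepipeds. These unions depend on the geometry of the
confidence set. On each of them the remainder is bounded uniformly by chaining,
and the posterior risk is minimized separately. Several lemmas, as well as the
construction for a general set, are taken from \cite{er12}.

We keep from these papers the uniform prior, the conditioning on a linear
statistic, and the idea of bounding the posterior risk piece by piece. Our pieces
are \emph{pairs of points}. The two points of a pair lie on a line through the
observed value of the statistic, and they are too far apart for a confidence set
to cover both. In polar coordinates the contributions of the pairs add up to the
required Gaussian probability. The remainder is needed at only two points at a
time, and for this its variance suffices. No discretization, maximal inequality,
asymptotics of Gaussian tails or Anderson's inequality \cite{an} is used. Apart
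from elementary facts, we rely only on the formula for the likelihood ratio in
white noise.

Two-point inequalities are classical \cite{lc}, and integrating them over a family
of pairs is the idea behind the Ziv--Zakai bounds \cite{zz,be,ts}. There the
pairs are fixed in advance, whereas ours depend on the observation.
Lemma~\ref{l2} below may be viewed as a stable form of Anderson's inequality for
large sets. Lemma~\ref{l1} is a simple statement on approximate isometries in the
spirit of \cite{hu}. Both are proved in full.

\smallskip
Throughout, $C$ and $c$ are positive constants that may change from line to line,
$\chi(A)$ is the indicator of $A$, and $\mes$ is Lebesgue measure. A prime
denotes transposition, and $U_r=\{x\in R^d: |x|\le r\}$. The inner product and
the norm of $L_2(0,1)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Integrals
without limits are over $(0,1)$. By $\zeta$ we denote a standard Gaussian vector
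in $R^d$, by $\varphi$ its density, and by $\Phi$ the standard normal
distribution function. A \emph{symmetric convex body} is a bounded convex Borel
set $B=-B$ with nonempty interior.

\section{Lower bounds in confidence estimation}

\subsection{Sharp asymptotic lower bound for a multidimensional parameter}

The observation is the process $Y_\epsilon(t)$, $0\le t\le1$, with
$$
dY_\epsilon(t)=S(t,\theta)\,dt+\epsilon\,dw(t),
$$
where $w$ is a Wiener process, $S(\theta)=S(\cdot,\theta)\in L_2(0,1)$, and
$\theta$ ranges over an open set $\Theta\subset R^d$. Let $0<\lambda\le1$. The
conditions on the signal are those of \cite{er13}.

\smallskip
{\bf A1}. The map $\theta\mapsto S(\theta)\in L_2(0,1)$ has a derivative
$S_\theta(\theta_0)$ at $\theta_0$, and the information matrix
$I(\theta_0)=\int S_\theta(t,\theta_0)S'_\theta(t,\theta_0)\,dt$ is positive
definite.

\smallskip
{\bf A2}. As $\theta\to\theta_0$,
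\begin{align}
\|S(\theta)-S(\theta_0)-(\theta-\theta_0)'S_\theta(\theta_0)\|^2
&=O(|\theta-\theta_0|^{2+\lambda}),\label{a21}\\
\|S(\theta)-S(\theta_0)\|^2-(\theta-\theta_0)'I(\theta_0)(\theta-\theta_0)
&=O(|\theta-\theta_0|^{2+\lambda}).\label{a22}
\end{align}

{\bf A3}. $v'(I(\theta)-I(\theta_0))v=O(|v|^2|\theta-\theta_0|^\lambda)$ for
$v\in R^d$.

\smallskip
When these conditions are imposed for all $\theta_0\in\Theta$, the $O$-terms are
understood locally uniformly: every point of $\Theta$ has a neighborhood in which
one constant serves for all pairs $\theta,\theta_0$. This convention is explicit
in \cite[condition A2]{er12} and tacit in \cite{er13}. Without it the statement
would be false, see Subsection~\ref{unif}.

\begin{theorem}\label{t1}
Let {\rm A1--A3} hold for all $\theta_0\in\Theta$. Let $\Omega$ be a symmetric
convex body, and let $\Theta_0\subset\Theta$ be a bounded open set with
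$\partial\Theta_0\subset\Theta$. Suppose that $\epsilon^{-1}u_\epsilon\to\infty$,
$\epsilon^{-2}u_\epsilon^{2+\lambda}\to0$ and $C_\epsilon\to\infty$ as
$\epsilon\to0$. Then every family of estimators $\widehat\theta_\epsilon$
satisfies
\begin{equation}\label{main}
\liminf_{\epsilon\to0}\ \inf_{\theta_0\in\Theta_0}\
\sup_{|\theta-\theta_0|<C_\epsilon u_\epsilon}
\frac{\PP_\theta\bigl(I^{1/2}(\theta_0)(\widehat\theta_\epsilon-\theta)
\notin u_\epsilon\Omega\bigr)}
{\PP(\zeta\notin\epsilon^{-1}u_\epsilon\Omega)}\ge1 .
\end{equation}
\end{theorem}

This is Theorem 2.5 of \cite{er13}, where it is required in addition
(condition A4) that $\partial\Omega$ be a $C^2$-manifold with nonvanishing
principal curvatures.

\subsection{Nonasymptotic lower bound}

We deduce Theorem \ref{t1} from an inequality that involves only the distances
between the signals. Consider the model
\begin{equation}\label{model}
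dY(t)=s_h(t)\,dt+dw(t),\qquad h\in U_R,
\end{equation}
where $h\mapsto s_h\in L_2(0,1)$ is a Borel map. Let $\PP_h$ be the law of $Y$.

\begin{theorem}\label{t2}
Suppose that
\begin{equation}\label{iso}
\bigl|\,\|s_h-s_k\|^2-|h-k|^2\bigr|\le\delta\qquad\text{for all } h,k\in U_R .
\end{equation}
Let $B$ be a symmetric convex body with $U_r\subset B\subset U_\rho$. Then every
estimator $\widehat h$ satisfies
\begin{equation}\label{fin}
\sup_{h\in U_R}\PP_h(\widehat h-h\notin B)\ge
\Bigl(1-C\bigl(\sqrt\delta+\rho/R+e^{-r^2/2}\bigr)\Bigr)\PP(\zeta\notin B),
\end{equation}
where $C$ depends only on $d$.
\end{theorem}

\subsection{On the uniformity in A2 and A3}\label{unif}

The following example is not used in the proofs. It shows that \eqref{main} can
fail if the constants in A2 and A3 depend on $\theta_0$ in an arbitrary way.

Let $d=\lambda=1$, $\Theta=(-\frac12,\frac12)$, $\Theta_0=(-\frac14,\frac14)$,
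$\Omega=(-1,1)$ and $S(t,\theta)=\theta+\psi(\theta)$, where
$\psi(\theta)=\theta^3e^{-1/\theta}\sin(e^{1/\theta})$ for $\theta>0$ and
$\psi(\theta)=0$ for $\theta\le0$. The function $\psi$ is smooth off the origin,
$|\psi|\le|\theta|^3$ and $|d\psi/d\theta|\le2|\theta|$. So A1--A3 hold at each
point separately.

Take $u_\epsilon=\epsilon^{3/4}$, $C_\epsilon=|\ln\epsilon|$, $r=\epsilon^{-1/4}$
and $\theta_0=1/\ln(2\pi\lfloor e^r\rfloor)$. Then $r\theta_0\to1$,
$I^{1/2}(\theta_0)=1-\theta_0$, and $|\psi(\theta)|\le e^{-r/2}=o(\epsilon)$ for
$|\theta-\theta_0|<C_\epsilon u_\epsilon$ and small $\epsilon$. For the estimator
$\int dY_\epsilon=\theta+\psi(\theta)+\epsilon w(1)$ the numerator in
\eqref{main} is therefore at most $2\Phi(-r-1+o(1))$. The denominator is
$2\Phi(-r)$, and the ratio tends to zero.

\section{Proof of Theorem \ref{t1}}

The theorem follows from Theorem \ref{t2} by a change of scale. Put
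$v_\epsilon=C_\epsilon u_\epsilon$. Decreasing $C_\epsilon$ does not increase the
supremum in \eqref{main}, so we may assume that
$\epsilon^{-2}v_\epsilon^{2+\lambda}\to0$. In particular, $v_\epsilon\to0$.

The closure of $\Theta_0$ is a compact subset of $\Theta$, and $I$ is continuous
by A3. Hence the eigenvalues of $I^{1/2}(\theta_0)$, $\theta_0\in\Theta_0$, exceed
some $c_0>0$. Also by compactness, for small $\epsilon$ all the balls
$\theta_0+U_{v_\epsilon}$, $\theta_0\in\Theta_0$, lie in $\Theta$, and A2, A3 hold
in them with a common constant. For $\theta_0\in\Theta_0$ set
\begin{gather*}
R=c_0\epsilon^{-1}v_\epsilon,\qquad
\theta_h=\theta_0+\epsilon I^{-1/2}(\theta_0)h,\qquad
s_h=\epsilon^{-1}S(\theta_h),\\
Y=\epsilon^{-1}Y_\epsilon,\qquad
\widehat h=\epsilon^{-1}I^{1/2}(\theta_0)(\widehat\theta_\epsilon-\theta_0),\qquad
B=\epsilon^{-1}u_\epsilon\Omega .
\end{gather*}
This is the model \eqref{model}. For $h\in U_R$ we have
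$|\theta_h-\theta_0|<v_\epsilon$, and the numerator in \eqref{main} at
$\theta=\theta_h$ equals $\PP_h(\widehat h-h\notin B)$.

Let $h,k\in U_R$ and $\Delta=\theta_h-\theta_k$. By \eqref{a22} at the point
$\theta_k$ and by A3,
\begin{equation}\label{dist}
\|S(\theta_h)-S(\theta_k)\|^2
=\Delta'I(\theta_0)\Delta+O(v_\epsilon^{2+\lambda})
=\epsilon^2|h-k|^2+O(v_\epsilon^{2+\lambda}).
\end{equation}
Thus \eqref{iso} holds with $\delta=C\epsilon^{-2}v_\epsilon^{2+\lambda}$. We can
take $r=c\epsilon^{-1}u_\epsilon$ and $\rho=C\epsilon^{-1}u_\epsilon$. By
\eqref{fin}, the supremum in \eqref{main} is at least
$$
1-C\Bigl((\epsilon^{-2}v_\epsilon^{2+\lambda})^{1/2}+C_\epsilon^{-1}
+\exp\{-c\epsilon^{-2}u_\epsilon^2\}\Bigr),
$$
with constants independent of $\theta_0$ and $\epsilon$. This expression tends
to~$1$. \qed

\medskip
\noindent{\bf Remark.} Let $d=1$ and let $\theta\mapsto S(\theta)$ be Borel. Then
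\eqref{dist} needs A1 and A2 only at the point $\theta_0$. Indeed, let
$D(\theta)$ be the function under the norm in \eqref{a21}. Expanding the square
in \eqref{a22} gives
$\langle S_\theta(\theta_0),D(\theta)\rangle=O(|\theta-\theta_0|^{1+\lambda})$,
and \eqref{dist} follows on expanding
$\|\Delta S_\theta(\theta_0)+D(\theta_h)-D(\theta_k)\|^2$. So the same argument
gives the lower bound in Theorem 2.4 of \cite{er13}.

\section{Proof of Theorem \ref{t2}}

In this section all constants, including those in $O$-terms, depend only on $d$.

It is enough to treat open $B$. For general $B$, apply the result to
$\gamma\operatorname{int}B\supset B$, let $\gamma\downarrow1$, and use
$\mes(\partial B)=0$. We may assume that $\delta$ is below a small constant,
$r\ge2\sqrt d$ and $R>2\rho$, since otherwise the right-hand side of \eqref{fin}
is negative for large $C$. In particular, $R>1$. Subtracting the known signal
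$s_0$ from the observation, we may also assume that $s_0=0$.

The argument has three steps. The two lemmas stated along the way are proved at
the end of the section.

\smallskip
1. \emph{Conditioning on a linear statistic.} By \eqref{iso}, the signals lie
close to a $d$-dimensional subspace.

\begin{lemma}\label{l1}
There are orthonormal functions $g_1,\dots,g_d\in L_2(0,1)$ such that the vectors
$a_h=(\langle s_h,g_i\rangle)_{i=1}^d$ and the residuals
$q_h=s_h-\sum_i\langle s_h,g_i\rangle g_i$ satisfy
$$
|a_h-h|\le C\delta/R,\qquad \|q_h\|^2\le C\delta,\qquad h\in U_R .
$$
\end{lemma}

Put $X_i=\int g_i\,dY$, $X=(X_1,\dots,X_d)'$ and
$Z(t)=Y(t)-\sum_iX_i\int_0^tg_i(\tau)\,d\tau$. The pair $(X,Z)$ determines $Y$,
so we write $\widehat h=\widehat h(X,Z)$. Under $\PP_0$ the vector $X$ has
density $\varphi$ and is independent of $Z$, because they are jointly Gaussian
and uncorrelated. Since $q_h$ is orthogonal to all $g_i$, we have
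$\int q_h\,dY=\int q_h\,dZ$. The Cameron--Martin formula
$d\PP_h/d\PP_0=\exp\{\int s_h\,dY-\|s_h\|^2/2\}$ (see, e.g., \cite{ib}) therefore
becomes
$$
\frac{d\PP_h}{d\PP_0}=\frac{\varphi(X-a_h)}{\varphi(X)}\,M_h,\qquad
M_h=\exp\Bigl\{\int q_h\,dZ-\frac12\|q_h\|^2\Bigr\}.
$$
We take a version of $M_h$ that is jointly measurable in $(h,Z)$. By independence,
\begin{equation}\label{risk}
\PP_h(\widehat h-h\notin B)=\int_{R^d}\varphi(x-a_h)\,m(x,h)\,dx,
\end{equation}
where
$$
m(x,h)=\EE_0\bigl[M_h\,\chi(\widehat h(x,Z)-h\notin B)\bigr].
$$
For $x,h\in U_R$, Lemma \ref{l1} gives
$|x-a_h|^2-|x-h|^2\le4R|a_h-h|+|a_h-h|^2\le C\delta$. Hence
\begin{equation}\label{dens}
\varphi(x-a_h)\ge e^{-C\delta}\varphi(x-h),\qquad x,h\in U_R .
\end{equation}

\smallskip
2. \emph{A two-point inequality.} Under $\PP_0$ the lognormal variable $M_h$ has
mean $1$ and variance $\exp\{\|q_h\|^2\}-1\le C\delta$. So
$\EE_0|M_h-1|\le C\sqrt\delta$.

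Let $h,k\in U_R$ and $h-k\notin2B$. Since $B-B=2B$, at least one of the vectors
$\widehat h-h$ and $\widehat h-k$ lies outside $B$, whatever the value of
$\widehat h$. Therefore, for every~$x$,
\begin{equation}\label{two}
\begin{split}
m(x,h)+m(x,k)&\ge\EE_0\min(M_h,M_k)\\
&\ge1-\EE_0|M_h-1|-\EE_0|M_k-1|\ge1-C\sqrt\delta .
\end{split}
\end{equation}

\smallskip
3. \emph{Integration over the pairs.} Inequality \eqref{two} is all that we need
to know about the estimator.

\begin{lemma}\label{l2}
Let $B\supset U_r$ be an open symmetric convex body, $r\ge2\sqrt d$, and let
$\kappa\ge0$. Let $F\ge0$ be a Borel function on $2B$ such that
$F(y)+F(z)\ge\kappa$ whenever $y,z\in2B$ and $y-z\notin2B$. Then
$$
\int_{2B}F(y)\varphi(y)\,dy\ge
\kappa\bigl(1-(3/2)^de^{-r^2/2}\bigr)\PP(\zeta\notin B).
$$
\end{lemma}

If $x\in U_{R-2\rho}$, then $x+2B\subset U_R$. By \eqref{two}, Lemma \ref{l2}
applies to $F(y)=m(x,x+y)$ with $\kappa=1-C\sqrt\delta$. Average \eqref{risk}
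over $h\in U_R$, change the order of integration, and keep only the points
$x\in U_{R-2\rho}$ and $h=x+y$, $y\in2B$. Using \eqref{dens} and then Lemma
\ref{l2}, we obtain
\begin{align*}
\sup_{h\in U_R}\PP_h(\widehat h&-h\notin B)
\ge\frac{e^{-C\delta}}{\mes(U_R)}
\int_{U_{R-2\rho}}\int_{2B}m(x,x+y)\,\varphi(y)\,dy\,dx\\
&\ge e^{-C\delta}\Bigl(1-\frac{2\rho}{R}\Bigr)^d\bigl(1-C\sqrt\delta\bigr)
\bigl(1-(3/2)^de^{-r^2/2}\bigr)\PP(\zeta\notin B).
\end{align*}
This implies \eqref{fin}. \qed

\begin{proof}[Proof of Lemma \ref{l1}]
Since $s_0=0$, polarization of \eqref{iso} gives
$|\langle s_h,s_k\rangle-h'k|\le3\delta/2$ for $h,k\in U_R$. Let $e_1,\dots,e_d$
be the coordinate vectors, let $f_i=R^{-1}s_{Re_i}$, and let $G$ be the Gram
matrix of $f_1,\dots,f_d$. Then
$$
(\langle s_h,f_i\rangle)_{i=1}^d=h+O(\delta/R),\qquad
G=\mathrm{Id}+O(\delta/R^2).
$$
As $\delta/R^2$ is small, $G$ is positive definite and
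$G^{-1/2}=\mathrm{Id}+O(\delta/R^2)$. The functions
$g_i=\sum_j(G^{-1/2})_{ij}f_j$ are orthonormal. For $|h|\le R$ we get
$$
a_h=G^{-1/2}\bigl(h+O(\delta/R)\bigr)=h+O(\delta/R).
$$
Thus both $|a_h|^2$ and $\|s_h\|^2$ equal $|h|^2+O(\delta)$, and
$\|q_h\|^2=\|s_h\|^2-|a_h|^2=O(\delta)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
Let $\sigma$ be the uniform distribution on the unit sphere $\Sigma$ of $R^d$.
The density $p(\tau)=c\,\tau^{d-1}e^{-\tau^2/2}$ of $|\zeta|$ decreases for
$\tau\ge\sqrt d$. For $\omega\in\Sigma$ define $b=b(\omega)>0$ by
$b\omega\in\partial B$. Then $b(-\omega)=b(\omega)\ge r$.

For $0<\tau<b/2$ we pair the points
$$
y=(b+\tau)\omega\qquad\text{and}\qquad z=-(b-\tau)\omega .
$$
Both belong to $2B$. Their difference $2b\omega$ does not, because $B$ is open.
Moreover, $p(b-\tau)\ge p(b+\tau)$, because $b-\tau>r/2\ge\sqrt d$. Hence
\begin{equation}\label{pair}
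F\bigl((b+\tau)\omega\bigr)\,p(b+\tau)
+F\bigl(-(b-\tau)\omega\bigr)\,p(b-\tau)\ge\kappa\,p(b+\tau).
\end{equation}
Integrate \eqref{pair} with respect to $d\tau\,\sigma(d\omega)$ over
$0<\tau<b(\omega)/2$, $\omega\in\Sigma$. In polar coordinates, the first term
gives the integral of $F\varphi$ over $\frac32B\setminus B$. The second term,
after the substitution $\omega\mapsto-\omega$, gives the integral of $F\varphi$
over $B\setminus\frac12B$. These two sets are disjoint, so
$$
\int_{2B}F(y)\varphi(y)\,dy\ge
\kappa\bigl(\PP(\zeta\notin B)-\PP(\zeta\notin\tfrac32B)\bigr).
$$
Finally, a change of scale and the inequality $|y|\ge r$ for $y\notin B$ yield
\[
\PP(\zeta\notin\tfrac32B)
=(3/2)^d\int_{R^d\setminus B}e^{-5|y|^2/8}\varphi(y)\,dy
\le(3/2)^de^{-r^2/2}\,\PP(\zeta\notin B).\qedhere
\]
\end{proof}

\bigskip
\noindent{\bf Summary.} We give a short self-contained proof of Ermakov's sharp
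local minimax lower bound for moderate deviation probabilities of estimators of a
vector parameter of a signal in Gaussian white noise. The proof integrates a
two-point inequality in polar coordinates. It applies to every symmetric convex
body and gives a nonasymptotic bound.

\end{document}
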